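# THE INERTIAL RELAXED TSENG METHOD FOR BILEVEL VARIATIONAL INEQUALITY PROBLEMS WITH A NONMONOTONE UPPER-LEVEL OPERATOR OF TYPE $(S)_+$ IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi and Shehu proved strong convergence of an inertial relaxed Tseng method for bilevel variational inequalities with a strongly monotone upper-level operator $F$ and a quasimonotone lower-level operator $A$. We analyse the same method with no monotonicity assumption on $F$. We require that $F$ be Lipschitz continuous and of type $(S)_+$, and that $F$ be coercive or the feasible set bounded. The operator $A$ is Lipschitz continuous, sequentially weakly continuous and has a dual solution. It must be quasimonotone unless the feasible set has a smoothness property shared by balls and polyhedra. If some lower-level solutions are not dual solutions, we impose a sign condition, which follows from the hypotheses of Ogbuisi and Shehu. We prove that the iterates are relatively compact in norm and asymptotically follow a projected dynamical system. They converge strongly if this system has a globally asymptotically stable equilibrium, and this contains the earlier theorem. If all lower-level solutions are dual solutions and $F$ is the gradient of a possibly nonconvex function, they converge strongly to a bilevel solution whenever there are at most countably many. Under a Gårding inequality, this countability holds for almost every linear perturbation from a finite-dimensional subspace.

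**Keywords.** Bilevel variational inequality problem; Nonmonotone operator; Projected dynamical system; Tseng extragradient method.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,F:H\to H$. For a set $K$ and a mapping $G$, write
$$VI(K,G)=\{x\in K:\langle G(x),y-x\rangle\ge0\ \ \forall y\in K\},$$
and put $S=VI(C,A)$. The bilevel variational inequality problem (BVIP) reads
$$\text{find }x^*\in S\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in S.\tag{1.1}$$
The dual (Minty) solutions of the lower-level problem form the closed convex set
$$S_D=\{p\in C:\langle A(y),y-p\rangle\ge0\ \ \forall y\in C\}.$$
For continuous $A$ one has $S_D\subset S$, with equality when $A$ is pseudomonotone [1]. For quasimonotone $A$, the inclusion may be strict.

A standard method for the lower-level problem is Tseng's iteration [2],
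$$y_n=P_C(x_n-\tau A(x_n)),\qquad x_{n+1}=y_n+\tau(A(x_n)-A(y_n)).$$
Liu and Yang [3] equipped it with adaptive step sizes and studied it for quasimonotone operators; see also [4]. In finite dimensions, the existence of a dual solution can replace generalized monotonicity [5]. In infinite dimensions, there is the further difficulty that weak limits of approximate solutions need not be solutions.

To solve (1.1), one usually follows each lower-level step by the hybrid steepest descent step $z\mapsto z-\alpha_n\gamma F(z)$ of Yamada [6]. This was done for monotone $A$ in [7] and for pseudomonotone $A$ in [8]. For quasimonotone $A$, Ogbuisi and Shehu proved the following result about the method recalled below as Algorithm 3.1.

**Theorem 1.1** ([9, Theorem 3.1]). *Suppose that*

- *(A1) problem (1.1) has a unique solution $\hat x$, and $\hat x\in S_D$;*
- *(A2) $A$ is $L_1$-Lipschitz continuous;*
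- *(A3) $A$ is sequentially weakly continuous;*
- *(A4) $A$ is quasimonotone on $H$;*
- *(A5) $F$ is $\lambda$-strongly monotone and $L_2$-Lipschitz continuous.*

*If $0<\gamma<2\lambda/L_2^2$, the iterates converge strongly to $\hat x$.*

Strong monotonicity of $F$ is central to the proof, since it makes the upper-level step a contraction. Recent work treats merely monotone or convex upper levels over monotone lower levels [10, 11]. Less is known for nonmonotone $F$. Iiduka [12] considered such operators over fixed point sets in $\mathbb R^d$, under an asymptotic condition on the iterates themselves. Samadi and Yousefian [13] obtained complexity bounds for a nonconvex objective over the solutions of a monotone variational inequality in $\mathbb R^d$, with an inner loop that approximates the projection onto $S$. We know of no strong convergence theorem for (1.1) that allows a quasimonotone $A$ together with an $F$ having no generalized monotonicity.

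We prove such theorems for the method of [9] itself, with no inner loop, error bound or additional restriction on the parameters. Under conditions (B1)–(B5) of Section 3, which follow from (A1)–(A5), we obtain the following.

1. The iterates are relatively compact in norm. They asymptotically follow the projected dynamical system of $F$ on a convex set $D$ of lower-level solutions, although the method never computes a projection onto $D$ (Theorem 3.1).
2. They converge strongly when this system is globally asymptotically stable (Theorem 3.2). In particular, Theorem 1.1 holds without (A4) when $C$ is a polyhedron, a ball, or a strictly feasible set defined by finitely many smooth convex inequalities (Corollary 3.1).
3. If $S=S_D$ and $F=\nabla f$, with $f$ possibly nonconvex, they converge strongly to a solution of (1.1) whenever there are at most countably many solutions (Theorem 3.3). Under a Gårding inequality, which is automatic in finite dimensions, this is the generic situation (Theorem 3.4).

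Comparing an iteration with a limiting dynamical system is the ODE method of stochastic approximation. The condition on critical values in Theorem 3.3 comes from that theory as well [14, 15]. There, compactness of the iterates is a hypothesis or follows from finite dimension. Here it has to be proved, and this is our main step (Lemmas 3.4 and 3.5). The proof uses asymptotic centres in the sense of Edelstein [16].

## 2. Preliminaries

**Definition 2.1.** A mapping $G:H\to H$ is called

(a) *quasimonotone on $K$* if, for $x,y\in K$, $\langle G(x),y-x\rangle>0$ implies $\langle G(y),y-x\rangle\ge0$;

(b) *of type $(S)_+$* (see [17]) if $v_j\rightharpoonup\zeta$ and $\limsup_j\langle G(v_j),v_j-\zeta\rangle\le0$ imply $v_j\to\zeta$;

(c) *coercive* if $\liminf_{\|x\|\to\infty}\langle G(x),x\rangle/\|x\|^2>0$.

In finite dimensions every mapping is of type $(S)_+$. In general, strongly monotone mappings are coercive and of type $(S)_+$. The latter property survives the addition of any mapping that sends bounded sets to relatively compact sets.

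**Definition 2.2.** The set $C$ is *finitely smooth* at $p\in C$ if there is a finite-dimensional subspace $V$ such that $\operatorname{dist}(p+d,C)=o(\|d\|)$ as $d\to0$ in $V^\perp$.

**Definition 2.3.** Let $D$ be nonempty, closed and convex. A *trajectory* of the projected dynamical system [18] of $F$ on $D$ is a locally Lipschitz function $u$ from an interval into $D$ such that, for almost every $t$,
$$\langle u'(t)+F(u(t)),p-u(t)\rangle\ge0\qquad\forall p\in D.\tag{2.1}$$
It is *complete* if it is defined on $\mathbb R$. A point $\hat x\in D$ is *globally asymptotically stable* if every trajectory on $[0,\infty)$ converges strongly to $\hat x$, and for every $\epsilon>0$ there is $\delta>0$ such that trajectories starting within $\delta$ of $\hat x$ stay within $\epsilon$ of it.

The constant trajectories are exactly the points of $VI(D,F)$.

**Lemma 2.1.** *Let $D$ be nonempty, closed and convex. If $v_j\rightharpoonup\zeta$ and $p\in D$, then*
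$$\lim_j\big(\|v_j-p\|^2-\|v_j-P_D\zeta\|^2\big)\ge\|p-P_D\zeta\|^2 .$$

*Proof.* The difference is a continuous affine function of $v_j$. Its limit is $\|p-P_D\zeta\|^2+2\langle\zeta-P_D\zeta,P_D\zeta-p\rangle$, and the last term is nonnegative. $\square$

**Lemma 2.2.** *The set $C$ is finitely smooth at each of its points in each of the following cases:*

*(a) $\dim H<\infty$;*

*(b) $C$ is an intersection of finitely many closed half-spaces;*

*(c) $C=\{x:g_i(x)\le0,\ 1\le i\le m\}$, where the $g_i:H\to\mathbb R$ are convex and Fréchet differentiable, and some $x^0$ satisfies $g_i(x^0)<0$ for all $i$.*

*Proof.* In (a) take $V=H$. In (b) take the span of the normal vectors. In (c), let $V$ be spanned by the vectors $\nabla g_i(p)$. Fix $\eta>0$, and for $d\perp V$ put $x=p+d+\eta\|d\|(x^0-p)$. If $g_i(p)=0$, then
$$g_i(x)=\eta\|d\|\langle\nabla g_i(p),x^0-p\rangle+o(\|d\|)\le\eta\|d\|g_i(x^0)+o(\|d\|).$$
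The other constraints hold near $p$ by continuity. Thus, for small $d$, we have $x\in C$ and $\operatorname{dist}(p+d,C)\le\eta\|x^0-p\|\|d\|$. $\square$

**Lemma 2.3.** *Let $F$ be $L_2$-Lipschitz continuous, and let $u,v$ be trajectories on an interval containing $s\le t$. Then:*

*(a) $\|u(t)-v(t)\|\le e^{L_2(t-s)}\|u(s)-v(s)\|$;*

*(b) $\|u-P_D(u-F(u))\|\le\|u'\|$ almost everywhere;*

*(c) if $F=\nabla f$, then $f(u(t))=f(u(s))-\int_s^t\|u'\|^2$.*

*Proof.* Testing (2.1) for each trajectory with the other gives $\langle u'-v',u-v\rangle\le L_2\|u-v\|^2$. Gronwall's inequality yields (a). Inequality (2.1) says that $u=P_D(u-F(u)-u')$, which gives (b). For (c), take $p=u(t\pm\delta)$ in (2.1), divide by $\delta$ and let $\delta\downarrow0$. This shows that $\langle u'+F(u),u'\rangle=0$ almost everywhere. $\square$

We also use the following consequence of the area formula.

**Lemma 2.4** ([19, Section 3.3]). *If $\Psi:\mathbb R^d\to\mathbb R^d$ is Lipschitz continuous, then $\Psi^{-1}(q)$ is at most countable for Lebesgue almost every $q$.*

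## 3. Main Results

We work under the following conditions.

**(B1)** There is a nonempty closed convex set $D\subset S_D$ such that
$$\liminf_j\langle F(v_j),v_j-P_D\zeta\rangle>0\quad\text{whenever }v_j\rightharpoonup\zeta\in S\setminus D .$$

**(B2)** $A$ is $L_1$-Lipschitz continuous.

**(B3)** $A$ is sequentially weakly continuous.

**(B4)** $A$ is quasimonotone on $C$, or $C$ is finitely smooth at some point of $S_D$.

**(B5)** $F$ is $L_2$-Lipschitz continuous and of type $(S)_+$. Moreover, $C$ is bounded or $F$ is coercive.

We fix $D$ as in (B1) and put $\Lambda=VI(D,F)$. Trajectories always refer to $F$ and this set $D$.

**Algorithm 3.1** ([9]). **Initialization:** Fix $\theta\ge0$, $\mu\in(0,1)$, $\beta\in(0,1]$, $\gamma>0$, $\tau_1>0$ and $x_0,x_1\in H$. Fix $\rho_n\ge0$, $\alpha_n\in(0,1)$ and $\varepsilon_n>0$ with
$$\sum\rho_n<\infty,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\varepsilon_n/\alpha_n\to0 .$$

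**Step 1.** $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** $y_n=P_C(w_n-\tau_nA(w_n))$.

**Step 3.** $z_n=(1-\beta)w_n+\beta\big(y_n+\tau_n(A(w_n)-A(y_n))\big)$.

**Step 4.** $x_{n+1}=z_n-\alpha_n\gamma F(z_n)$, and
$$\tau_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|A(w_n)-A(y_n)\|},\ \tau_n+\rho_n\Big\}.$$

A quotient with zero denominator is read as $+\infty$. Step 2 is printed in [9] with $A(x_n)$, but the proofs there use $A(w_n)$, and so do we. Unlike [9], we allow $\theta=0$ and every $\gamma>0$.

**Remark 3.1.** (i) If $S=S_D\ne\emptyset$, then (B1) holds with $D=S$ for every $F$, and $\Lambda$ is the solution set of (1.1). The equality $S=S_D$ holds for pseudomonotone $A$. It also holds when $A$ is quasimonotone on $H$ and has no zero in $C\setminus S_D$. Indeed, if $\zeta\in S$ and $A(\zeta)\ne0$, apply quasimonotonicity to $\zeta$ and $y+sA(\zeta)$, with $y\in C$, and let $s\downarrow0$.

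(ii) Conditions (A1)–(A5) imply (B1)–(B5) with $D=\{\hat x\}$, and $\Lambda$ is again the solution set of (1.1). To check (B1), note that $v_j\rightharpoonup\zeta\in S\setminus\{\hat x\}$ gives
$$\liminf_j\langle F(v_j),v_j-\hat x\rangle\ge\lambda\|\zeta-\hat x\|^2+\langle F(\hat x),\zeta-\hat x\rangle>0 .$$

(iii) In finite dimensions, (B1) says that $\langle F(\zeta),\zeta-P_D\zeta\rangle>0$ on $S\setminus D$. In any dimension it implies this inequality, so $\Lambda$ contains every solution of (1.1). Outside cases (i) and (ii), $\Lambda$ may contain other points too.

(iv) Condition (B1) and type $(S)_+$ will be used through the following consequence:
$$v_j\rightharpoonup\zeta\in S,\quad\limsup_j\langle F(v_j),v_j-P_D\zeta\rangle\le0\quad\Longrightarrow\quad v_j\to P_D\zeta .\tag{3.1}$$
Indeed, (B1) forces $\zeta\in D$, and then $(S)_+$ applies.

In Lemmas 3.1–3.5 we assume (B1)–(B5). We write
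$$h_n=\gamma\alpha_n,\qquad e_n=\|w_n-y_n\|,$$
and note that $\|w_n-x_n\|\le\varepsilon_n=o(h_n)$. The first lemma is the usual estimate for Tseng's step [2, 3, 9].

**Lemma 3.1.** *The sequence $\{\tau_n\}$ has a positive limit. With $c=\beta(1-\mu^2)/4$, there is $n_0$ such that, for $n\ge n_0$ and $p\in S_D$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-2ce_n^2,\qquad\|z_n-w_n\|\le2e_n .\tag{3.2}$$

*Proof.* We have $\tau_n\ge\min\{\tau_1,\mu/L_1\}$ and $\tau_{n+1}\le\tau_n+\rho_n$. Hence $\tau_n$ has a positive limit, and $\mu_n:=\mu\tau_n/\tau_{n+1}\to\mu$.

Put $\tilde z_n=y_n+\tau_n(A(w_n)-A(y_n))$, so that $\|\tilde z_n-y_n\|\le\mu_ne_n$. Adding the inequalities
$$\langle w_n-\tau_nA(w_n)-y_n,y_n-p\rangle\ge0,\qquad\tau_n\langle A(y_n),y_n-p\rangle\ge0$$
gives $\langle w_n-\tilde z_n,y_n-p\rangle\ge0$. Therefore
$$\|\tilde z_n-p\|^2-\|w_n-p\|^2=\|\tilde z_n-y_n\|^2-e_n^2+2\langle\tilde z_n-w_n,y_n-p\rangle\le-(1-\mu_n^2)e_n^2 .$$
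Also $\|\tilde z_n-w_n\|\le(1+\mu_n)e_n$. Both claims follow from $z_n=(1-\beta)w_n+\beta\tilde z_n$ and convexity. $\square$

**Lemma 3.2.** *The sequence $\{x_n\}$ is bounded. For each $R>0$ there are numbers $\eta_n\to0$ such that, for $n\ge n_0$ and $p\in S_D$ with $\|p\|\le R$,*
$$\|x_{n+1}-p\|^2+ce_n^2\le\|x_n-p\|^2-2h_n\langle F(x_n),x_n-p\rangle+h_n\eta_n .\tag{3.3}$$

*Proof.* Fix $p\in S_D$ and put $a_n=\|x_n-p\|$. Suppose first that $C$ has finite diameter $\Delta$. Then $\|w_n-p\|^2\le2e_n^2+2\Delta^2$, and (3.2) gives $\|z_n-p\|^2\le(1-c)\|w_n-p\|^2+\Delta^2$. Hence
$$a_{n+1}\le(1+L_2h_n)\big(\sqrt{1-c}\,(a_n+\varepsilon_n)+\Delta\big)+h_n\|F(p)\| ,$$
so $\{a_n\}$ is bounded.

Suppose next that $F$ is coercive. As $F$ is Lipschitz continuous, there are $a,b>0$ with $\langle F(x),x-p\rangle\ge a\|x-p\|^2-b$ on $H$. We use the identity
$$\|x_{n+1}-p\|^2=\|z_n-p\|^2-2h_n\langle F(z_n),z_n-p\rangle+h_n^2\|F(z_n)\|^2 .\tag{3.4}$$
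For large $n$ it gives $a_{n+1}^2\le(1-ah_n)\|z_n-p\|^2+3bh_n$. Moreover, $\|z_n-p\|^2\le(1+\varepsilon_n)a_n^2+\varepsilon_n+\varepsilon_n^2$. Thus $a_{n+1}^2\le(1-ah_n/2)a_n^2+4bh_n$ for large $n$, and $\{a_n\}$ is again bounded.

Consequently $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ lie in one ball. On this ball, the functions $\|\cdot-p\|^2$ and $\langle F(\cdot),\cdot-p\rangle$ with $\|p\|\le R$ have a common Lipschitz constant $Q$. By (3.2) and (3.4),
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-2ce_n^2-2h_n\langle F(x_n),x_n-p\rangle\\&+Q\varepsilon_n+2Qh_n(2e_n+\varepsilon_n)+h_n^2\|F(z_n)\|^2 .\end{aligned}$$
Since $4Qh_ne_n\le ce_n^2+4Q^2h_n^2/c$, this proves (3.3). $\square$

Call a sequence of indices $\{n_j\}$ *regular* if $n_j\to\infty$ and $e_{n_j}\to0$. The quasimonotone case of the next lemma is a variant of [3, Lemma 3.3].

**Lemma 3.3.** *If $\{n_j\}$ is regular and $x_{n_j}\rightharpoonup\zeta$, then $\zeta\in S$.*

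*Proof.* Put $v_j=y_{n_j}$. Then $v_j\rightharpoonup\zeta\in C$ and $A(v_j)\rightharpoonup A(\zeta)$. With $\delta_j=(\tau_{n_j}^{-1}+L_1)e_{n_j}\to0$, Step 2 gives
$$\langle A(v_j),x-v_j\rangle\ge-\delta_j\|x-v_j\|\qquad\forall x\in C.\tag{3.5}$$

*Case 1: $A$ is quasimonotone on $C$.* Pass to a subsequence along which $\langle A(v_j),v_j\rangle$ has a limit $l$. By (3.5), the affine function
$$g(x)=\langle A(\zeta),x\rangle-l=\lim_j\langle A(v_j),x-v_j\rangle$$
is nonnegative on $C$. If it vanishes on $C$, then $\langle A(\zeta),x-\zeta\rangle=g(x)-g(\zeta)=0$ on $C$, so $\zeta\in S$.

Otherwise $\{x\in C:g(x)>0\}$ is dense in $C$. For $x$ in this set, quasimonotonicity gives $\langle A(x),x-v_j\rangle\ge0$ for large $j$, and hence $\langle A(x),x-\zeta\rangle\ge0$. By continuity, $\zeta\in S_D\subset S$.

*Case 2: $C$ is finitely smooth at $p\in S_D$, with subspace $V$.* Adding $\langle A(v_j),v_j-p\rangle\ge0$ to (3.5), we get
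$$\langle A(v_j),x-p\rangle\ge-\delta_j\|x-v_j\|\qquad\forall x\in C.$$
Given $\eta>0$, choose $s\in(0,1)$ such that $\operatorname{dist}(p+sd,C)\le\eta s$ for all unit vectors $d\perp V$. The choice $x=P_C(p+sd)$ yields
$$\langle A(v_j),d\rangle\ge-\eta\|A(v_j)\|-s^{-1}\delta_j(1+\|p-v_j\|)$$
for all such $d$. Hence $\limsup_j\|P_{V^\perp}A(v_j)\|\le\eta\sup_j\|A(v_j)\|$, and so $P_{V^\perp}A(v_j)\to0$. Since $\dim V<\infty$, the convergence $A(v_j)\rightharpoonup A(\zeta)$ is strong. Passing to the limit in (3.5) gives $\zeta\in S$. $\square$

We now pass to continuous time. Put $t_1=0$ and $t_{n+1}=t_n+h_n$, so that $t_n\to\infty$. Define
$$X(t)=x_n,\qquad e(t)=e_n\qquad(t_n\le t<t_{n+1}),$$
and extend both functions to $t<0$ by their values at $0$. Given $s_j\to\infty$, write $X_j(t)=X(s_j+t)$.

Fix $T>0$ and $p\in D$. Summing (3.3) and using $h_n\to0$, we obtain, uniformly for $-T\le s\le t\le T$ as $j\to\infty$,
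$$\|X_j(t)-p\|^2\le\|X_j(s)-p\|^2-2\int_s^t\langle F(X_j(r)),X_j(r)-p\rangle\,dr+o(1).\tag{3.6}$$
The same summation bounds, independently of $j$, the sum of $e_n^2$ over those $n$ for which $[t_n,t_{n+1})$ meets $[s_j-T,s_j+T]$. Since $h_n\to0$, it follows that
$$\int_{-T}^Te(s_j+t)^2\,dt\to0.\tag{3.7}$$

Let $B$ be the closed convex hull of $\{x_n\}$, and let $D_0=P_D(B)$. Both sets are bounded and separable. Fix $M>0$ such that $\|F(x)\|\le M$ and $\|x-p\|\le M$ for all $x\in B$ and $p\in D_0$.

In the next lemma, $u(t)$ is the asymptotic centre of $\{X_j(t)\}$ in $D$, and $E(t)$ measures the failure of strong convergence to it.

**Lemma 3.4.** *Every sequence $s_j\to\infty$ has a subsequence for which there are functions $u:\mathbb R\to D_0$ and $E:\mathbb R\to[0,M^2]$ with the following properties.*

*(a) For every $t$, $\|X_j(t)-u(t)\|^2\to E(t)$, and $u(t)=P_D\zeta$ for every weak cluster point $\zeta$ of $\{X_j(t)\}$.*

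*(b) The complement of $\mathcal G=\{t:e(s_j+t)\to0\}$ has measure zero.*

*(c) $\|u(t)-u(s)\|^2\le E(s)-E(t)+2M^2(t-s)$ for $s\le t$.*

*(d) $E$ is nonincreasing, and $\inf\{\psi(t):t\in\mathcal G,\ t\le0\}=0$, where*
$$\psi(t)=\liminf_j\langle F(X_j(t)),X_j(t)-u(t)\rangle .$$

*Proof.* Let $p\in D_0$. By (3.3), the sequence $\|x_n-p\|^2-(2M^2+1)t_n$ is eventually nonincreasing. Let $\pi(s)$ be the largest $t_n\le s$. On each bounded interval, the functions
$$t\mapsto\|X_j(t)-p\|^2-(2M^2+1)\big(\pi(s_j+t)-s_j\big)$$
are therefore nonincreasing and uniformly bounded for large $j$. Also $\pi(s_j+t)-s_j\to t$.

Apply Helly's selection theorem for monotone functions, with a diagonal argument over the intervals $[-k,k]$ and a countable dense subset of $D_0$. Along a subsequence,
$$\Phi(t,p)=\lim_j\|X_j(t)-p\|^2$$
exists for all $t$ and all $p$ in that subset. By equicontinuity in $p$, it exists for all $p\in D_0$. By (3.7), a further subsequence satisfies (b).

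If $\zeta$ is a weak cluster point of $\{X_j(t)\}$, then $\zeta\in B$, and Lemma 2.1 gives
$$\Phi(t,p)\ge\Phi(t,P_D\zeta)+\|p-P_D\zeta\|^2\qquad\forall p\in D_0.\tag{3.8}$$
Thus $P_D\zeta$ is the unique minimizer of $\Phi(t,\cdot)$ on $D_0$, and it does not depend on $\zeta$. Call it $u(t)$, and put $E(t)=\Phi(t,u(t))$. This proves (a).

Take $p=u(s)$ in (3.6) and (3.8). By Fatou's lemma,
$$E(t)+\|u(t)-u(s)\|^2\le E(s)-2\int_s^t\liminf_j\langle F(X_j(r)),X_j(r)-u(s)\rangle\,dr.\tag{3.9}$$
The integrand is at least $-M^2$, which proves (c). In particular, $W(t)=2M^2t-E(t)$ is nondecreasing, and
$$\|u(r)-u(s)\|^2\le W(t)-W(s)\qquad(s\le r\le t).\tag{3.10}$$

We claim that $\psi\ge0$ on $\mathcal G$. Suppose that $t\in\mathcal G$ and $\psi(t)<0$. Choose a subsequence that realizes the lower limit and along which $X_j(t)\rightharpoonup\zeta$. By Lemma 3.3, $\zeta\in S$. By (a) and (3.1), $X_j(t)\to u(t)$ along this subsequence. Then $\psi(t)=0$, a contradiction.

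Now fix $a<b$, and let $\kappa\ge0$ be the infimum of $\psi$ on $\mathcal G\cap[a,b]$. The integrand in (3.9) is at least $\psi(r)-M\|u(r)-u(s)\|$. Hence, by (b) and (3.10),
$$E(t)+2\kappa(t-s)\le E(s)+2M(t-s)\sqrt{W(t)-W(s)}\qquad(a\le s\le t\le b).$$
Sum this over a partition of $[a,b]$ into $m$ equal intervals. By the Cauchy–Schwarz inequality, the last terms add up to at most
$$2M(b-a)\sqrt{(W(b)-W(a))/m}.$$
Letting $m\to\infty$ gives
$$E(b)+2\kappa(b-a)\le E(a)\le M^2.$$
So $E$ is nonincreasing. Taking $b=0$ and $a\to-\infty$ completes the proof of (d). $\square$

**Lemma 3.5.** *If $\{n_j\}$ is regular and $x_{n_j}\rightharpoonup\zeta$, then $x_{n_j}\to P_D\zeta$.*

*Proof.* Let $E^*\le M^2$ be the supremum of $\limsup_j\|x_{n_j}-P_D\zeta\|^2$ over all such sequences $\{n_j\}$ and their weak limits $\zeta$. We must show that $E^*=0$.

Fix $k\ge1$. Choose such a sequence with $\lim_j\|x_{n_j}-P_D\zeta\|^2>E^*-1/k$, and apply Lemma 3.4 with $s_j=t_{n_j}$. Then $E(0)>E^*-1/k$. By part (d), there is $t\in\mathcal G$ with $E(t)>E^*-1/k$ and $\psi(t)<1/k$. Passing to a subsequence of $\{X_j(t)\}$, we obtain a regular sequence $\{m_j^k\}_j$ and points $\zeta_k\in B$ and $p_k=P_D\zeta_k$ such that
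$$x_{m^k_j}\rightharpoonup\zeta_k,\qquad\lim_j\|x_{m^k_j}-p_k\|^2>E^*-\frac1k,\qquad\lim_j\langle F(x_{m^k_j}),x_{m^k_j}-p_k\rangle<\frac1k .$$

The weak topology of $B$ is compact and is induced by a metric $d_w$. From now on, let $k$ run through a subsequence along which $\zeta_k\rightharpoonup\zeta_*$, and put $p_*=P_D\zeta_*$. Apply Lemma 2.1 to $\{x_{m_j^k}\}_j$ with $p=p_*$. It allows us to choose an index $l_k\ge k$ among the $m_j^k$ such that
$$e_{l_k}<\frac1k,\qquad d_w(x_{l_k},\zeta_k)<\frac1k,\qquad\langle F(x_{l_k}),x_{l_k}-p_k\rangle<\frac1k,\tag{3.11}$$
$$\|x_{l_k}-p_*\|^2>E^*-\frac1k+\|p_k-p_*\|^2 .\tag{3.12}$$

The sequence $\{l_k\}$ is regular and $x_{l_k}\rightharpoonup\zeta_*$. Therefore $\zeta_*\in S$ by Lemma 3.3, and $\limsup_k\|x_{l_k}-p_*\|^2\le E^*$ by the definition of $E^*$. Comparing this with (3.12), we find that $p_k\to p_*$ strongly and $\|x_{l_k}-p_*\|^2\to E^*$.

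Now (3.11) gives $\limsup_k\langle F(x_{l_k}),x_{l_k}-p_*\rangle\le0$. By (3.1), $x_{l_k}\to p_*$. Hence $E^*=0$. $\square$

**Theorem 3.1.** *Assume (B1)–(B5), and let $\{x_n\}$ be generated by Algorithm 3.1.*

*(a) Every sequence $s_j\to\infty$ has a subsequence along which $X(s_j+\cdot)$ converges in norm, uniformly on bounded intervals, to a complete trajectory.*

*(b) The sequence $\{x_n\}$ is relatively compact in norm, and $\|x_{n+1}-x_n\|\to0$.*

*(c) The set $\Omega$ of strong cluster points of $\{x_n\}$ is a nonempty compact connected subset of $D$. Each of its points lies on a complete trajectory contained in $\Omega$. In particular, if $\{x_n\}$ converges, its limit belongs to $\Lambda$.*

*Proof.* (a) Take the subsequence given by Lemma 3.4. For $t\in\mathcal G$, apply Lemma 3.5 to a weakly convergent subsequence of $\{X_j(t)\}$. This gives $E(t)=0$. As $E$ is nonnegative and nonincreasing, $E\equiv0$. Thus $X_j(t)\to u(t)$ for every $t$, and $\|u(t)-u(s)\|^2\le2M^2|t-s|$.

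For fixed $s$ and $\delta>0$, (3.6) gives
$$\limsup_j\sup_{s\le t\le s+\delta}\|X_j(t)-u(s)\|^2\le2M^2\delta .$$
Covering a bounded interval by finitely many intervals of length $\delta$, and letting $\delta\downarrow0$, we see that the convergence is locally uniform. Passing to the limit in (3.6) yields
$$\|u(t)-p\|^2\le\|u(s)-p\|^2-2\int_s^t\langle F(u(r)),u(r)-p\rangle\,dr\qquad(s\le t,\ p\in D).\tag{3.13}$$

Put $\sigma=\max_{s\le r\le t}\|u(r)-u(s)\|$. With $p=u(s)$, (3.13) gives $\sigma^2\le2M(t-s)\sigma$. So $u$ is Lipschitz continuous, and hence differentiable almost everywhere. At a point $s$ of differentiability, divide (3.13) by $t-s$ and let $t\downarrow s$. The result is (2.1).

(b) Given $n_j\to\infty$, apply (a) with $s_j=t_{n_j}$. Along a subsequence, both $x_{n_j}=X_j(0)$ and $x_{n_j+1}=X_j(h_{n_j})$ converge to $u(0)$. Both assertions follow.

(c) By (b), $\Omega$ is nonempty and compact, and $\operatorname{dist}(x_n,\Omega)\to0$. Every limit $u$ in (a) takes its values in $\Omega\cap D$. The proof of (b) shows that every point of $\Omega$ equals $u(0)$ for such a limit.

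If $\Omega$ were the union of two disjoint nonempty compact sets, then $\{x_n\}$ would jump infinitely often between two neighbourhoods at positive distance from each other. This contradicts $\|x_{n+1}-x_n\|\to0$. Finally, if $\Omega$ is a single point, the trajectory through it is constant, so this point lies in $\Lambda$. $\square$

**Theorem 3.2.** *Assume (B1)–(B5), and let $\hat x\in D$ satisfy one of the following conditions:*

*(a) every complete trajectory with relatively compact range is identically equal to $\hat x$;*

*(b) $\langle F(x),x-\hat x\rangle>0$ for all $x\in D\setminus\{\hat x\}$;*

*(c) $\hat x$ is globally asymptotically stable.*

*Then the sequence generated by Algorithm 3.1 converges strongly to $\hat x$.*

*Proof.* Let $x\in\Omega$, and let $u$ be a complete trajectory in $\Omega$ with $u(0)=x$. By Theorem 3.1, it suffices to show that $x=\hat x$. This is immediate under (a).

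Under (b), (2.1) gives $\frac d{dt}\|u-\hat x\|^2\le-2\langle F(u),u-\hat x\rangle\le0$. If $x\ne\hat x$, the closure of $u((-\infty,0])$ is therefore a compact subset of $D\setminus\{\hat x\}$. On this set, $\langle F(\cdot),\cdot-\hat x\rangle$ has a positive minimum. Then $\|u(t)-\hat x\|\to\infty$ as $t\to-\infty$, which is impossible.

Under (c), fix $\epsilon>0$ and take $\delta$ as in Definition 2.3. Choose $k_i\to\infty$ with $u(-k_i)\to x'\in\Omega$, and let $v$ be a complete trajectory with $v(0)=x'$. There is $T>0$ with $\|v(T)-\hat x\|<\delta/2$. By Lemma 2.3(a), $\|u(T-k_i)-\hat x\|<\delta$ for some $k_i>T$. Stability gives $\|x-\hat x\|\le\epsilon$. $\square$

Taking $D=\{\hat x\}$, and using Remark 3.1(ii) and Lemma 2.2, we obtain a stronger form of Theorem 1.1.

**Corollary 3.1.** *Assume (A1), (A2), (A3), (A5) and (B4). Then Algorithm 3.1 converges strongly to $\hat x$ for every $\gamma>0$. In particular, (A4) can be deleted from Theorem 1.1 for all the sets $C$ in Lemma 2.2.*

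We turn to problems that may have many solutions. In the next theorem, $\Lambda$ is the solution set of (1.1) when $D=S=S_D$.

**Theorem 3.3.** *Assume (B1)–(B5), and let $F=\nabla f$ for a function $f:H\to\mathbb R$, not necessarily convex. Let $\{x_n\}$ be generated by Algorithm 3.1.*

*(a) A subsequence of $\{x_n\}$ converges strongly to a point of $\Lambda$, and*
$$\frac{\sum_{k=1}^n\alpha_k\operatorname{dist}(x_k,\Lambda)}{\sum_{k=1}^n\alpha_k}\to0 .$$

*(b) If $f(\Lambda)$ has empty interior, then $f(x_n)$ converges and $\operatorname{dist}(x_n,\Lambda)\to0$.*

*(c) If $\Lambda$ is at most countable, then $\{x_n\}$ converges strongly to a point of $\Lambda$.*

*Proof.* (a) Let $x$ minimize $f$ on $\Omega$. By Lemma 2.3(c), a trajectory in $\Omega$ that starts at $x$ is constant. Hence $x\in\Omega\cap\Lambda$.

Put $\Delta=\max_\Omega f-\min_\Omega f$ and $K=\max_\Omega\operatorname{dist}(\cdot,\Lambda)$, and fix $\epsilon>0$. By compactness, there is $\delta>0$ such that $\|y-P_D(y-F(y))\|\ge\delta$ whenever $y\in\Omega$ and $\operatorname{dist}(y,\Lambda)\ge\epsilon$. By Lemma 2.3(b) and (c), a trajectory in $\Omega$ spends time at most $\Delta/\delta^2$ at such points. Theorem 3.1(a) therefore gives, for each $T>0$,
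$$\limsup_{s\to\infty}\frac1T\int_s^{s+T}\operatorname{dist}(X(t),\Lambda)\,dt\le\epsilon+\frac{K\Delta}{\delta^2T}.$$
The quotient in (a) is the mean of $\operatorname{dist}(X(\cdot),\Lambda)$ over $[0,t_{n+1}]$. Cutting this interval into pieces of length $T$ shows that its upper limit obeys the same bound. Let $T\to\infty$ and then $\epsilon\downarrow0$.

(b) Suppose that $f(x_n)$ does not converge. Choose numbers with
$$\liminf f(x_n)<a<b<\limsup f(x_n),\qquad b\notin f(\Lambda).$$
Choose $m_j\to\infty$ with $f(x_{m_j})<a$, and let $n_j$ be the first index after $m_j$ with $f(x_{n_j})\ge b$. Along a subsequence, $X(t_{n_j}+\cdot)$ converges locally uniformly to a complete trajectory $u$, and $t_{n_j}-t_{m_j}\to\ell\in[0,\infty]$. Note that $f(u(0))\ge b$.

If $\ell<\infty$, then $f(u(-\ell))\le a<f(u(0))$, contrary to Lemma 2.3(c). If $\ell=\infty$, then $f(u(t))\le b$ for all $t<0$. Lemma 2.3(c) then shows that $u$ is constant on $(-\infty,0]$, with $f(u)=b$ there. This contradicts $b\notin f(\Lambda)$.

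Hence $f(x_n)$ converges, and $f$ is constant on $\Omega$. Every trajectory in $\Omega$ is then constant, so $\Omega\subset\Lambda$.

(c) Part (b) applies, so $\Omega$ is an at most countable connected metric space. It is therefore a single point. $\square$

The last theorem removes the countability assumption for almost all data. No regularity of the set $S$ is needed.

**Theorem 3.4.** *Assume (B2)–(B4) and $S=S_D\neq\emptyset$. Let $F=\nabla f$ be Lipschitz continuous, and let $C$ be bounded or $F$ coercive. Suppose that there are $\lambda>0$, $\kappa\ge0$ and a nonzero finite-dimensional subspace $V$ for which the Gårding inequality*
$$\langle F(x)-F(y),x-y\rangle\ge\lambda\|x-y\|^2-\kappa\|P_V(x-y)\|^2\qquad\forall x,y\in H\tag{3.14}$$
*holds. Then, for Lebesgue almost every $q\in V$, Algorithm 3.1 with upper-level operator $F-q$ converges strongly to a point of $VI(S,F-q)$, for all admissible parameters and all starting points.*

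*Proof.* Since $P_V$ maps weakly convergent sequences to strongly convergent ones, (3.14) shows that $F-q$ is of type $(S)_+$. Hence (B1)–(B5) hold for $F-q=\nabla(f-\langle q,\cdot\rangle)$, with $D=S$. By Theorem 3.3(c), it suffices to show that $VI(S,F-q)$ is at most countable for almost every $q\in V$. We use a reduction of Lyapunov–Schmidt type.

The mapping $G=F+\kappa P_V$ is Lipschitz continuous and $\lambda$-strongly monotone, and $S$ is nonempty, closed and convex. So, for each $y\in V$, the set $VI(S,G-y)$ consists of a single point $R(y)$. Adding the inequalities that define $R(y)$ and $R(y')$ gives $\lambda\|R(y)-R(y')\|\le\|y-y'\|$. Therefore
$$\Psi(y)=y-\kappa P_VR(y)$$
is a Lipschitz mapping of $V$ into itself.

Let $q\in V$ and $x\in VI(S,F-q)$, and put $y=q+\kappa P_Vx$. Then $G(x)-y=F(x)-q$, so $x=R(y)$ and $\Psi(y)=q$. Thus $VI(S,F-q)\subset R(\Psi^{-1}(q))$, and Lemma 2.4 finishes the proof. $\square$

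**Remark 3.2.** (i) In $\mathbb R^d$, conditions (B3) and (B4) are automatic once (B2) holds and $S_D\ne\emptyset$. Moreover, (3.14) holds with $V=\mathbb R^d$ for every Lipschitz $F$. For example, let $C$ be compact and let $A$ be Lipschitz continuous and pseudomonotone. Then Theorem 3.4 applies to every function $f$ with a Lipschitz gradient.

(ii) Conditions (B3) and (B4) enter only through Lemma 3.3. Both may be replaced by monotonicity of $A$ on $C$, because (3.5) then gives $\zeta\in S_D$ directly.

(iii) When $F=\nabla f$ and $S$ is convex, the solutions of (1.1) are the stationary points of $f$ on $S$. We do not claim that the limit is a minimizer.

## 4. Examples

The first two examples are covered by our convergence theorems but not by Theorem 1.1. The last two show limits of the method. All four are verified analytically.

**Example 4.1** (a nonconvex upper level). Let $C$ be the closed unit ball of $H=\ell^2$, and let $A(x)=x^+$ be the coordinatewise positive part. This mapping is monotone, Lipschitz continuous and sequentially weakly continuous, and $S=S_D=\{x\in C:x\le0\}$.

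Fix a unit vector $a\ge0$, and let $f(x)=\frac12\|x\|^2-\langle x,a\rangle^2$. Then $F(x)=x-2\langle x,a\rangle a$ is not monotone, but it is of type $(S)_+$. A point $x\in S$ solves (1.1) exactly when
$$x=P_S(2\langle x,a\rangle a)=\max\{2\langle x,a\rangle,-1\}\,a .$$
So the solutions are $0$ and $-a$. By Theorem 3.3(c), every run of Algorithm 3.1 converges strongly to one of them.

**Example 4.2** (no potential, and $S\ne S_D$). Let $C=[-1,1]^3\subset\mathbb R^3$, and for $x=(\xi_1,\xi_2,\xi_3)$ put
$$A(x)=(0,0,\min\{\xi_3^2,1\}),\qquad F(x)=(\xi_1,\ 10\xi_1+\xi_2,\ 1).$$
Then $A$ is quasimonotone, $S=[-1,1]^2\times\{-1,0\}$ and $S_D=[-1,1]^2\times\{-1\}$. Condition (B1) holds with $D=S_D$, since $\langle F(\zeta),\zeta-P_D\zeta\rangle=1$ on $S\setminus D$. The point $\hat x=(0,0,-1)$ solves (1.1). The points $(1,-1,-1)$ and $(-1,1,-1)$ show that $F$ is not even quasimonotone on $D$.

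Let $u$ be a complete trajectory. Taking $p=(0,u_2,-1)$ in (2.1) gives $(u_1^2)'\le-2u_1^2$. Since $u_1$ is bounded on $\mathbb R$, it vanishes. Taking $p=\hat x$ then gives $u_2\equiv0$ in the same way. By Theorem 3.2(a), every run converges to $\hat x$.

**Example 4.3** (uniqueness of the solution is not enough). Let $H=C=\mathbb R^2$, $A=0$ and
$$F(x)=x-2P_{\mathbb B}(x)+Jx,$$
where $\mathbb B$ is the closed unit disc and $J$ is the rotation by a right angle. Conditions (B1)–(B5) hold with $D=\mathbb R^2$. Since $\langle F(x),Jx\rangle=\|x\|^2$, the only solution is $0$.

Take $\theta=0$ and $x_1\ne0$, so that $x_{n+1}=x_n-h_nF(x_n)$. No iterate vanishes, because $\langle x_{n+1},Jx_n\rangle=-h_n\|x_n\|^2$. Moreover, $\|x_{n+1}\|>\|x_n\|$ whenever $\|x_n\|\le1$. Thus $x_n\not\to0$, and by Theorem 3.1(c) the sequence has no limit.

**Example 4.4** (condition (B4) cannot be omitted). Let $H=\mathbb R\times\ell^2$ and $C=\{(\xi,v):\|v\|\le\xi\}$. Let $N$ be the diagonal operator with entries $\nu_i=2^{-i}/100$, $i\ge1$, and put
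$$A(\xi,v)=(\xi,Nv-v),\qquad F(x)=x-(1,0).$$
The operator $A$ is linear, with $\|A\|=1$. For $x=(\xi,v)\in C\setminus\{0\}$ we have
$$\langle A(x),x\rangle=\xi^2-\|v\|^2+\langle Nv,v\rangle>0.$$
Hence $S=S_D=\{0\}$, and (A1), (A2), (A3) and (A5) hold.

Take $\theta=0$, $\beta=\gamma=1$, $\mu=\tau_1=\frac12$ and $\rho_n=0$. Then $\tau_n\equiv\frac12$ and $x_{n+1}=(1-\alpha_n)T(x_n)+\alpha_n(1,0)$, where
$$T(x)=y+\tfrac12A(x-y),\qquad y=P_C\big(x-\tfrac12A(x)\big).$$
Put
$$q_i=1+\frac{\nu_i}{28},\qquad\delta_n=\Big(\sum_i\nu_i^2\min\{1,2q_i^{1-n}\}^2\Big)^{1/2},\qquad\alpha_n=\max\Big\{12\delta_n,\frac1{8n}\Big\}.$$
We have $\delta_n<1/100$, and $\delta_n\to0$ by dominated convergence. So $\{\alpha_n\}$ is admissible and $\alpha_n\le\frac18$.

Write $x_n=(\xi_n,v_n)$, and start from $\xi_1=\frac12$ and $v_1=\frac{\sqrt3}2(2^{-i})_{i\ge1}$. We show by induction that all iterates lie in
$$U=\Big\{(\xi,v):\big|\xi+\|v\|-1\big|\le\tfrac14,\ \big|\xi-\|v\|\big|\le\tfrac14\Big\}.$$
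Clearly $x_1\in U$. On $U$, both $\xi$ and $\|v\|$ lie in $[\frac14,\frac34]$.

Suppose that $x_1,\dots,x_n\in U$, and let $K=(3I-N)/2$. For $x=(\xi,v)\in U$, the second component of $y$ is $\sigma Kv$ for some $\sigma\in[\frac12,1]$. Hence the second component of $T(x)$ is $(\sigma K^2-K+I)v$. The entries of $K$ lie in $[\frac54,\frac32]$. On this interval, $s\mapsto\sigma s^2-s+1$ has values in $(0,\frac74]$ and derivative at least $\frac14$.

So the coordinates of $v_1,\dots,v_n$ are positive, and each step divides the ratio of coordinate $i$ to coordinate $i+1$ by at least $q_i$. Coordinate $i$ of $v_n$ is therefore at most $\min\{1,2q_i^{1-n}\}$. This gives $\|Nv_n\|\le\delta_n\le\alpha_n/12$.

Let $T_0$ and $y^0$ be defined like $T$ and $y$, with $N$ replaced by $0$. On $U$, a direct computation gives
$$T_0(\xi,v)=\Big(\frac{5\xi+3\|v\|}8,\ \frac{3\xi+5\|v\|}8\,\frac v{\|v\|}\Big).$$
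Thus $T_0$ preserves $\xi+\|v\|$ and divides $\xi-\|v\|$ by $4$. We have $\|y-y^0\|\le\frac12\|Nv\|$, and the second component of $y^0$ is a multiple of $v$ with factor in $[0,\frac32]$. Hence
$$\|T(x)-T_0(x)\|\le\tfrac32\|y-y^0\|+\tfrac12\|Nv\|+\tfrac34\|Nv\|\le2\|Nv\| .$$
The functions $\xi\pm\|v\|$ are $\sqrt2$-Lipschitz, so their values at $T(x_n)$ and $T_0(x_n)$ differ by at most $\alpha_n/4$. Therefore
$$\big|\xi_{n+1}+\|v_{n+1}\|-1\big|\le\frac{1-\alpha_n}4+\frac{\alpha_n}4=\frac14,\qquad\big|\xi_{n+1}-\|v_{n+1}\|\big|\le\frac1{16}+\frac{5\alpha_n}4\le\frac14 ,$$
and $x_{n+1}\in U$.

It follows that $\xi_n\ge\frac14$ for all $n$. The unique solution $0$ is not even a weak cluster point of the iterates, so Theorem 3.1 and Corollary 3.1 fail without (B4).
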